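# Keep the Trailing Bits: The Optimal Trade-off Between Stored Precision and Samples in Federated Multi-Level Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for federated multi-level compositional optimization carry estimators for every level from one iteration to the next. The doubly recursive method of Gao (2024) uses two vectors per level and treats them as exact real vectors. We determine how many bits such a state needs. Suppose an algorithm keeps $b$ bits per hidden coordinate between iterations. For any fixed number $K\ge2$ of sufficiently wide levels, we prove that the optimal sample complexity of finding an $\epsilon$-stationary point is $\tilde\Theta(\epsilon^{-3}+4^{-b}\epsilon^{-4})$. The optimal rate therefore requires about $\frac12\log_2(1/\epsilon)$ bits per coordinate, half of what it takes to write down one $\epsilon$-accurate estimator. Our algorithm stores the *least* significant bits of the inner-level estimators, recovers the leading bits from fresh samples, and stores no intermediate Jacobian-vector products. It has linear speedup and uses $O(\epsilon^{-2})$ communication rounds under arbitrary heterogeneity. The lower bound allows randomization and arbitrary encodings.

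## 1. Introduction

We study the federated $K$-level problem

$$\min_{x\in\mathbb R^{d_0}}\Phi(x)=F^{(K)}\circ\cdots\circ F^{(1)}(x),\qquad F^{(k)}=\frac1N\sum_{n=1}^N F_n^{(k)}, \tag{1}$$

where worker $n$ has sample access to $F_n^{(k)}=\mathbb E[F_n^{(k)}(\cdot;\xi)]:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$, and $d_K=1$. We call $D=d_1+\dots+d_{K-1}$ the number of *hidden coordinates*.

Estimating every level afresh at each iteration finds a point with $\|\nabla\Phi(x)\|\le\epsilon$ using $O(\epsilon^{-4})$ samples, and only the model has to be kept. Variance reduction lowers the cost to $O(\epsilon^{-3})$ by maintaining recursive estimators (Zhang & Xiao, 2021; Jiang et al., 2022). Gao (2024) pointed out that Jacobian estimators are too large for federated learning and replaced them by Jacobian-vector products. The resulting method, Fed-DR-SCGD, has a forward recursion for the inner values $h^{(k)}$ and a backward recursion for the products $v^{(k)}$.

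A vector in the unit ball takes about $\log_2(1/\epsilon)$ bits per coordinate to describe to accuracy $\epsilon$. The two recursions thus occupy at least about $2\log_2(1/\epsilon)$ bits per hidden coordinate when stored directly. This suggests a question: **how much of the doubly recursive state has to be kept, and how many samples does each discarded bit cost?**

We answer it up to logarithmic factors. The backward recursion needs no per-level storage. The forward recursion needs half of its bits, and each bit removed beyond that multiplies the sample complexity by four. The half to keep is the trailing half, because a moderate batch reproduces the leading bits of an expectation while the trailing bits are expensive to learn. Our contributions are as follows.

- We prove that an algorithm with $bD$ bits of state needs $\Omega(\epsilon^{-3}+4^{-b}\epsilon^{-4})$ samples. This holds already for two levels and identical workers.
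- We give a federated algorithm that matches the bound for every $b$, with linear speedup and no heterogeneity assumption. Its main device is a hierarchy of reference trajectories in which each older one is recovered from the next newer one using six stored bits per coordinate.
- We show that the lower bound survives when the algorithm receives the leading bits of the unknown inner values free of charge.

## 2. Related Work

### 2.1. Stochastic Compositional Optimization

Yang et al. (2019) obtained rates for multi-level problems whose exponent depends on $K$. Zhang & Xiao (2021) and Jiang et al. (2022) reached $O(\epsilon^{-3})$ using the estimators of Fang et al. (2018) and Cutkosky & Orabona (2019). Jiang et al. (2026) obtain $O(\epsilon^{-4})$ without mean-square smoothness. For Eq. (1), Gao (2024) reports $O(1/(N\epsilon^3))$ samples per worker and $O(\epsilon^{-2})$ rounds. All of these analyses store real numbers exactly. The lower bounds of Carmon et al. (2020) and Arjevani et al. (2023) place no limit on memory. We borrow their chains of hidden directions, together with the progress indicator and Bernoulli oracle of Arjevani et al.

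### 2.2. Optimization with Few Bits

Low-precision optimizers store a rounded copy of their state and expand it during each update (Dettmers et al., 2022). Memory lower bounds for regression and convex optimization mainly concern the range between linear and quadratic memory (Sharan et al., 2019; Marsden et al., 2022; Menart et al., 2026). Our result concerns the number of bits per coordinate within linear memory. Our union bound over memory states follows Borodin & Cook (1982).

Coding for a decoder that has side information is due to Wyner & Ziv (1976). Modulo and lattice-coloring codes have been used to compress messages by Lu & De Sa (2020), Davies et al. (2021) and Mayekar et al. (2021). These works are closest to our storage format. In our setting the decoder is a later iteration, which pays for its side information in samples. Our schedule of reference points follows Zhou et al. (2018), and recovering an earlier state from a later one with a few stored bits appears in Maclaurin et al. (2015). We know of no earlier matching bounds between stored precision and samples for Eq. (1), even when $N=1$.

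## 3. Federated Least-Significant-Bit Compositional Gradient Descent

### 3.1. Problem Setup

Matrix norms are operator norms. Sample functions are continuously differentiable, and their values and Jacobians are unbiased. The following hold for all $n,k,h,h'$.

**Assumption 3.1.** $\mathbb E\|\nabla F_n^{(k)}(h;\xi)\|^2\le C^2$ and $\mathbb E\|\nabla F_n^{(k)}(h;\xi)-\nabla F_n^{(k)}(h';\xi)\|^2\le L^2\|h-h'\|^2$.

**Assumption 3.2.** $F_n^{(k)}(h;\xi)$ and $\nabla F_n^{(k)}(h;\xi)$ have variance at most $\sigma^2$.

**Assumption 3.3.** $\Phi(0)-\inf\Phi\le\Delta$.

The first two are the smoothness and noise assumptions of Gao (2024) in mean-square form. Integrating along a segment gives $\mathbb E\|F_n^{(k)}(h;\xi)-F_n^{(k)}(h';\xi)\|^2\le C^2\|h-h'\|^2$.

We fix $K\ge2$, $C\ge2$ and $L,\sigma,\Delta>0$, and take $\epsilon$ sufficiently small. Constants may depend on these five parameters, but not on $N$, $b$ or the dimensions. A tilde hides powers of $\log(1/\epsilon)$.

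A *query* returns the value and Jacobian of one sample function at one point. We measure sample complexity by the number of queries.

**Definition 3.4.** An *$(S,R)$-algorithm* proceeds in iterations.

- An iteration makes between one and $R$ nonempty batches of queries. A batch has any size, may depend on earlier answers, and may reuse samples drawn in the same iteration.
- Memory, computation and communication within an iteration are unrestricted.
- Between iterations, the server and the workers together retain $S$ bits. The iteration index and a random seed are available for free.

Thus $S$ is the size of the optimizer state. The bound $R$ prevents a whole run from being called one iteration. One forward and one backward pass take $2K-1$ batches.

### 3.2. Low Precision Prevents Variance Reduction

**Theorem 3.5.** *There are constants $c,A>0$ with the following property. Let $b\ge0$, $R\le1/\epsilon$ and $d_0,\dots,d_{K-1}\ge A\epsilon^{-2}\log^2(1/\epsilon)$. Suppose an $(S,R)$-algorithm with $S\le bD$ makes at most $Q$ queries in total. If it returns an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions 3.1–3.3, then*

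$$Q\ge\frac cR\left(\frac1{\epsilon^3}+\frac{4^{-b}}{\epsilon^4}\right). \tag{2}$$

*This holds even if the workers are identical.*

The proof is in Appendix A. The first term is essentially the bound of Arjevani et al. (2023), and the second is the new one.

*Remark 3.6.* In the instance behind the second term, all but a vanishing fraction of the coordinates of the $k$-th inner value form an unknown vector $\mu_k$. The proof lets the algorithm read, at no cost, every $\mu_k$ rounded to accuracy $\Theta(2^b\epsilon)$. For constant $b$ and $R$, the algorithm then knows all but $O(1)$ of the leading $\log_2(1/\epsilon)$ bits of each such coordinate, and it still needs $\Omega(\epsilon^{-4})$ queries.

### 3.3. Our Algorithm

**Key Idea.** Hold an inner-level estimator at accuracy $\epsilon$, and erase all but its last $b$ bits. A fresh estimate of accuracy $2^b\epsilon$, which costs about $4^{-b}\epsilon^{-2}$ samples, determines the erased bits.

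Applying this directly to a recursive estimator does not reach Eq. (2), because rounding errors accumulate. An epoch of $q$ iterations calls for rounding accuracy $\epsilon/\sqrt q$, so each iteration spends about $q4^{-b}\epsilon^{-2}$ samples on decoding and $\epsilon^{-2}/q$ on restarts. The best $q$ saves only a factor $2^b$.

We therefore use $O(\log\log(1/\epsilon))$ nested reference trajectories, so that every estimator has been rounded only a few times. Only the newest is decoded from scratch. Each older one is decoded by estimating its *difference* from the next newer one. This is affordable because older references are needed less often.

**Algorithm.** Let $\Lambda_k=(\rho/\sqrt{d_k})\mathbb Z^{d_k}$, with $\rho$ set below. The map $\mathrm{Round}$ returns a nearest point of the appropriate lattice and has error at most $\rho/2$. We use two standard tools, both proved in Appendix B.

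**Lemma 3.7.** *Let worker $n$ compute a vector $X_n(\xi)$ of variance at most $s^2$ from one sample. For $B>0$ and $\gamma\in(0,1)$, there is a one-round estimator $\mathrm{Mean}_B[X_n]$ that lies within $s/\sqrt B$ of $\frac1N\sum_n\mathbb EX_n$ with probability at least $1-\gamma$. It uses $\lceil8\ln(1/\gamma)\rceil\lceil36B/N\rceil$ fresh samples per worker and does not need to know $s$.*

**Lemma 3.8.** *For every integer $a\ge0$ there is a map $\mathrm{tag}_a:\Lambda_k\to\{0,1\}^{(a+4)d_k}$ such that $z$ is determined by $\mathrm{tag}_a(z)$ and any $\hat z$ with $\|\hat z-z\|\le2^a\rho$. The tag consists of the last $a$ bits of each coordinate and $4d_k$ check bits.*

We write $\mathrm{Decode}(\hat z)$ for this recovery from the stored tag.

A *trajectory* is a tuple $z=(z^{(0)},\dots,z^{(K-1)})$ with $z^{(k)}\in\mathbb R^{d_k}$. The forward pass uses

$$\mathrm{Val}_B^{(k)}(y)=\mathrm{Mean}_B\big[F_n^{(k)}(y^{(k-1)};\xi)\big],\qquad \mathrm{Inc}_B^{(k)}(y,z)=\mathrm{Mean}_B\big[F_n^{(k)}(y^{(k-1)};\xi)-F_n^{(k)}(z^{(k-1)};\xi)\big].$$

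The backward pass starts from $v^{(K+1)}=1$ and $w^{(K+1)}=0$. For $k=K,\dots,1$ it computes

$$\begin{aligned}
v^{(k)}&=\mathrm{Mean}_B\big[\nabla F_n^{(k)}(z^{(k-1)};\xi)^Tv^{(k+1)}\big],\\
w^{(k)}&=\mathrm{Mean}_B\big[\nabla F_n^{(k)}(y^{(k-1)};\xi)^T(v^{(k+1)}+w^{(k+1)})-\nabla F_n^{(k)}(z^{(k-1)};\xi)^Tv^{(k+1)}\big].
\end{aligned} \tag{3}$$

Here $v^{(1)}$ estimates the gradient along $z$, and $w^{(1)}$ estimates its change from $z$ to $y$.

For a small constant $c_0>0$, set

$$\begin{gathered}
\beta=\lceil\log_2(1/\epsilon)\rceil,\quad J=\lceil\log_2\beta\rceil,\quad q_j=2^{\lceil(1-2^{-j})\beta\rceil}\ \ (0\le j\le J),\\
\eta=c_0\epsilon,\quad \rho=\frac\eta{J+1},\quad T=\Big\lceil\frac{16\Delta}{\eta\epsilon}\Big\rceil,\quad a=\lfloor b\rfloor-6J-4,\quad\kappa=4C^K,\\
B_0=\Big(\frac{2\sigma}{2^a\rho}\Big)^2,\quad B_j=\Big(\frac{\kappa q_j\eta}\rho\Big)^2\ \ (1\le j\le J),\quad B_*=\frac{1+\sigma^2}{\rho^2},\quad \gamma=\frac{\epsilon^2}{(T+1)K(J+4)}.
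\end{gathered} \tag{4}$$

The server maintains trajectories $z_0,\dots,z_J$, ordered from newest to oldest, and gradient estimates $g_0,\dots,g_J$. It stores the $d_0$-dimensional vectors $z_i^{(0)}$ and $g_i$ explicitly. For $k\ge1$ it stores only $\mathrm{tag}_a(z_0^{(k)})$ and $\mathrm{tag}_2(z_i^{(k)})$, $1\le i\le J$. The workers store nothing.

---

**Algorithm 1** Fed-LSB-SCGD

Set $x_0=0$. For $t=0,\dots,T$:

1. Let $j\le J$ be the largest index with $q_j\mid t$. Set $y^{(0)}=x_t$.
2. If $j=J$, *restart*:
   - For $k=1,\dots,K-1$, set $y^{(k)}=\mathrm{Round}(\mathrm{Val}^{(k)}_{B_*}(y))$.
   - Run Eq. (3) with $z=y$ and $B=B_*$. Set $g=\mathrm{Round}(v^{(1)})$.
3. If $j<J$:
   - For $k=1,\dots,K-1$, compute
   $$\begin{aligned}
   z_0^{(k)}&=\mathrm{Decode}\big(\mathrm{Val}^{(k)}_{B_0}(z_0)\big),\\
   z_i^{(k)}&=\mathrm{Decode}\big(z_{i-1}^{(k)}+\mathrm{Inc}^{(k)}_{B_i}(z_i,z_{i-1})\big),\quad i=1,\dots,j+1,\\
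   y^{(k)}&=\mathrm{Round}\big(z_{j+1}^{(k)}+\mathrm{Inc}^{(k)}_{B_{j+1}}(y,z_{j+1})\big).
   \end{aligned}$$
   - Run Eq. (3) with $z=z_{j+1}$ and $B=B_{j+1}$. Set $g=\mathrm{Round}(g_{j+1}+w^{(1)})$.
4. Replace $(z_i,g_i)$ by $(y,g)$ for $i=0,\dots,j$, and store the new tags.
5. If $\|g\|\le\epsilon/2$, return $x_t$. Otherwise set $x_{t+1}=\mathrm{Round}(x_t-\eta g/\|g\|)$.

---

If $b$ is so small that $2^a<4(J+1)$, we take $j=J$ at every iteration and store no tags. The algorithm returns its current iterate if decoding finds no candidate, if $\|g\|>C^K+1$, or if the loop ends.

All queries at a given level of a pass depend only on the preceding level of that pass. An iteration therefore has $2K-1$ batches, each taking one communication round.

**Discussions.** As in Gao (2024), only vectors are communicated. One difference is that our two passes use separate samples, whereas Fed-DR-SCGD uses the same sample in both. The distinction matters. Take $N=1$, $K=2$, $F^{(2)}(h)=h^2/2$ and a scalar affine inner sample $f_\xi$ with slope $\xi$, and omit the projections. Then Fed-DR-SCGD has $v_t^{(2)}=h_t^{(1)}$, and with momentum weight $\theta$ its update becomes

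$$v_{t+1}^{(1)}=\theta v_t^{(1)}+\xi\big(h_{t+1}^{(1)}-\theta h_t^{(1)}\big)=\theta\big(v_t^{(1)}-\xi f_\xi(x_t)\big)+\xi f_\xi(x_{t+1}).$$

The inner estimator has cancelled. What remains is the recursion of Cutkosky & Orabona (2019) for $\frac12\mathbb E[f_\xi^2]$, while the objective is $\frac12(\mathbb Ef_\xi)^2$. Our proofs do not rely on the analysis of Fed-DR-SCGD.

## 4. Convergence Analysis

### 4.1. Convergence Rate

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let $b\ge0$ and $N\le1/\epsilon$, and choose $c_0$ small enough. Algorithm 1 is an $(S,2K-1)$-algorithm with*

$$S\le bD+O\big(d_0\log(1/\epsilon)\log\log(1/\epsilon)\big).$$

*It returns an $\epsilon$-stationary point with probability at least $1-\epsilon^2$. It uses $O(\epsilon^{-2})$ communication rounds, and the number of queries per worker is*

$$\tilde O\left(\frac1{N\epsilon^3}+\frac{4^{-b}}{N\epsilon^4}\right). \tag{5}$$

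**Corollary 4.2.** *Take the dimensions of Theorem 3.5 with $D\ge d_0\log^2(1/\epsilon)$, a fixed $R\ge2K-1$, and $N\le1/\epsilon$. For every $b\ge1$, the optimal total sample complexity with at most $bD$ bits of state is $\tilde\Theta(\epsilon^{-3}+4^{-b}\epsilon^{-4})$.*

*Proof.* The $d_0$ term in Theorem 4.1 is at most $D$. Apply that theorem with $b-1$, and combine it with Theorem 3.5. □

*Remark 4.3.* The rate $\tilde O(\epsilon^{-3})$ is attainable exactly when $b\ge\frac12\log_2(1/\epsilon)-O(\log\log(1/\epsilon))$. More generally, $b=\alpha\log_2(1/\epsilon)$ gives the exponent $\max\{3,4-2\alpha\}$, which does not depend on $K$. The hidden constants do depend on $K$ and can be exponential in it.

### 4.2. Proof Sketch

Define the residuals of a trajectory by $r^{(k)}(z)=z^{(k)}-F^{(k)}(z^{(k-1)})$. The proof of Theorem 4.1 maintains two bounds: the oldest reference has residuals at most $2\rho$, and the residuals of consecutive references differ by at most $2\rho$. These bounds make every decoding exact and keep the gradient error at $O(\eta)$. Decoding reference $j+1$ costs $\tilde O(q_{j+1}^2)$ samples and happens at most once every $q_j$ iterations. The schedule ensures $q_{j+1}^2/q_j\le8/\epsilon$.

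For Theorem 3.5, the objective is a chain of $\Theta(\epsilon^{-2})$ links. A link is visible only to a query within $O(\epsilon)$ of an unknown inner value. From a fixed state and $M$ samples, the probability of locating all these values is about $O(\epsilon\sqrt M)^D$. There are only $2^{bD}$ states, so constant progress requires $M\gtrsim4^{-b}\epsilon^{-2}$.

## 5. Conclusion

We determined, up to logarithmic factors, how the sample complexity of federated multi-level compositional optimization depends on the number of stored bits. Of the two recursions in the doubly recursive estimator, only the forward one needs per-level storage, and the trailing half of its bits suffices. The result is a worst-case statement in high dimension about the state kept between iterations. Our algorithm still computes and communicates at full precision within an iteration, and we have not tested it experimentally.

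## A. Proof of Theorem 3.5

We use two standard facts (see Ball, 1997). A ball of radius $r$ in $\mathbb R^d$ has volume at most $(r\sqrt{2\pi e/d})^d$. If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $v$ is a unit vector, then $\Pr(\langle u,v\rangle\ge s)\le e^{-ms^2/2}$.

We may assume $Q\le\epsilon^{-4}$. We use random instances and bound the average success probability.

**The chain.** Fix a smooth nonincreasing function $\Gamma$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Fix a smooth nondecreasing function $W$ with $W'\ge1$ on $[0,4]$ and $W=0$ on $[5,\infty)$. In particular $W\le0$. Put

$$\zeta(\tau)=\Gamma(4\tau-1),\qquad\psi(\tau)=\big(1-\Gamma(8\tau-1)\big)^2.$$

Let $\ell\le\epsilon^{-2}$ and $m=\lceil40\ln(1/\epsilon)\rceil$. Let $u_1,\dots,u_\ell$ be independent uniform unit vectors in $\mathbb R^m$. For $x=(x_1,\dots,x_\ell)\in\mathbb R^{\ell m}$, write $\tau_i=\|x_i-u_i\|^2$ and define

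$$G_0(x)=\sum_{i=1}^\ell\Big[\tfrac12\sqrt{1+\|x_i\|^2}+\zeta(\tau_i)W(\tau_i)\Big],\qquad H_i(x)=\Gamma(P_i)\big(1-\zeta(\tau_i)\big)W(\tau_i),$$

where $P_i=\sum_{j<i}\psi(\tau_j)$. We call $H_i$ the $i$-th *link*, and set $G=G_0+\sum_iH_i$.

**Lemma A.1.** *The following hold with absolute constants.*

*(a) The sum of any subset of the links has value, gradient and Hessian of norm $O(1)$.*

*(b) $\|\nabla G_0\|=O(\sqrt\ell)$, $\|\nabla^2G_0\|=O(1)$ and $G(0)-\inf G=O(\ell)$.*

*(c) If some $\tau_i>1/8$, then $\|\nabla G(x)\|>1/5$.*

*Proof.* (a) The Hessian of $P_i$ is block diagonal and bounded. Since $\psi(\tau_j)$ is the square of a function of $x_j$ with bounded gradient, $\|\nabla P_i\|^2=O(P_i)$. The derivatives of $\Gamma$ vanish at $P_i$ unless $P_i<1$. Hence $\Gamma(P_i)$, and with it $H_i$, has bounded value, gradient and Hessian.

Moreover, $H_i$ vanishes with all its derivatives if $\tau_i\le1/4$, or if $\tau_j\ge1/4$ for some $j<i$. So at most one link contributes at any point.

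(b) $G_0$ is a sum over blocks. Each summand is bounded below, is at most $1/2$ at the origin, and has bounded gradient and Hessian. Combine this with (a).

(c) Let $i$ be the first index with $\tau_i>1/8$. Then $P_i=0$, and

$$\nabla_{x_i}G=\frac{x_i}{2\sqrt{1+\|x_i\|^2}}+2\alpha(x_i-u_i),\qquad \alpha=W'(\tau_i)+\psi'(\tau_i)\sum_{j>i}\Gamma'(P_j)\big(1-\zeta(\tau_j)\big)W(\tau_j).$$

Since $\psi'\ge0$, $\Gamma'\le0$ and $W\le0$, we have $\alpha\ge W'(\tau_i)\ge0$. If $\tau_i\le4$, the norm of this vector is at least $2/\sqrt8-1/2>1/5$. If $\tau_i>4$, then $\|x_i\|>1$ and $\langle x_i,x_i-u_i\rangle>0$, so its component along $x_i$ is at least $1/(2\sqrt2)$. □

In both instances below the workers are identical, and only the first $\ell m$ input coordinates are used. We denote these coordinates by $x$.

**Instance I.** This instance is used when $b\le\frac12\log_2(1/\epsilon)$. Let $\lambda=A_1\epsilon$, $\ell=\lfloor c_1\epsilon^{-2}\rfloor$ and $d_k'=d_k-\ell m-1$. For $A$ large enough, the assumption on the dimensions gives

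$$(b+2)d_k'\ge(b+1)d_k. \tag{6}$$

For $k<K$, draw independent vectors $\mu_k\sim\mathcal N(0,\sigma^2I/d_k')$ in $\mathbb R^{d_k'}$. A sample at level $k$ is $\xi\sim\mathcal N(\mu_k,\sigma^2I/d_k')$. Define

$$E_k(x,y)=5\epsilon\lambda\,\Gamma\Big(\frac{\|y-\mu_k\|^2}{\lambda^2}\Big)\sum_{i\equiv k\ (\mathrm{mod}\ K-1)}H_i(x/\lambda),$$

and, with a scalar coordinate $s$,

$$\begin{aligned}
F^{(1)}(x;\xi)&=\big(x,\ 5\epsilon\lambda G_0(x/\lambda),\ \xi\big),\\
F^{(k)}(x,s,y;\xi)&=\big(x,\ s+E_{k-1}(x,y),\ \xi\big)\qquad(1<k<K),\\
F^{(K)}(x,s,y)&=s+E_{K-1}(x,y).
\end{aligned}$$

Then $\Phi(x)=5\epsilon\lambda G(x/\lambda)$. The Jacobians are deterministic, and the values have variance at most $\sigma^2$. By Lemma A.1, the Jacobians have norm at most $1+O(\epsilon\sqrt\ell)$ and Lipschitz constant $O(\epsilon/\lambda)$, and the initial gap is $O(\epsilon\lambda\ell)$. Choosing $A_1$ large and then $c_1$ small gives Assumptions 3.1–3.3.

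A query *hits* $\mu_k$ if it is made at level $k+1$ with $\|y-\mu_k\|<\lambda$. Such a query *exposes* the links $i\equiv k\pmod{K-1}$.

**Instance II.** Let $\lambda=1$, $\ell=\lfloor c_2/\epsilon\rfloor$ and $\xi\sim\mathrm{Bernoulli}(p)$ with $p=A_2\epsilon^2$. The first coordinate of $F^{(1)}(x;\xi)$ is

$$5\epsilon\Big(G_0(x)+\frac\xi p\sum_iH_i(x)\Big).$$

Higher levels copy the first coordinate, and all other coordinates are zero. Again $\Phi(x)=5\epsilon\lambda G(x/\lambda)$. By Lemma A.1, the squared constants in Assumptions 3.1 and 3.2 for level one are $O(\epsilon^2\ell+\epsilon^2/p)$, and the gap is $O(\epsilon\ell)$. The assumptions hold for $A_2$ large and $c_2$ small. A level-one query with $\xi=1$ *exposes* every link.

In either instance, a link contributes nothing to the answer of a query that does not expose it. Define the *progress* $\pi$ as follows. It starts at $0$, and it increases by one after each batch in which some query exposes link $\pi+1$.

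**Lemma A.2.** *The probability that the output is $\epsilon$-stationary while the final progress is below $\ell$ is at most $2\epsilon^4$.*

*Proof.* Consider a modified run. When the progress is $\pi$, answer the next batch after deleting the terms $\zeta(\tau_j)W(\tau_j)$ of $G_0$ with $j>\pi$ and the links $H_j$ with $j>\pi+1$. Here $\tau_j$ is evaluated at $x/\lambda$.

In this run, $u_j$ influences no answer before the batch that raises the progress to $j$. Any query or output chosen while $\pi<j$ is therefore chosen independently of $u_j$. For a fixed point, $\tau_j\le1/2$ forces $u_j$ to have inner product at least $1/\sqrt2$ with $x_j/\|x_j\|$. This has probability at most $e^{-m/4}\le\epsilon^{10}$.

Hence, except with probability $(Q+1)\ell\epsilon^{10}\le2\epsilon^4$, every query and the output satisfy $\tau_j>1/2$ for all $j$ above the current progress. On this event all deleted terms vanish near each query, so the modified and true runs coincide. If the final progress is below $\ell$, then $\tau_\ell>1/2$ at the output, and Lemma A.1(c) gives $\|\nabla\Phi\|>\epsilon$. □

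In Instance I we give the algorithm extra information. At all times it may read which cube of a fixed grid of side $w_k=40\cdot2^b\lambda/\sqrt{d_k'}$ contains $\mu_k$. This information is independent of the $u_i$, so Lemma A.2 is unaffected. Allowing it proves Remark 3.6. Put

$$M=\Big\lfloor\frac{\sigma^2}{1600\cdot4^b\lambda^2}\Big\rfloor-1=\Theta(4^{-b}\epsilon^{-2}).$$

**Lemma A.3.** *In Instance I, the following holds with probability at least $1-QM^{K-1}2^{-D}$. For every iteration $t$, the first $M$ queries made from the start of iteration $t$ onward fail to hit at least one $\mu_k$.*

*Proof.* Fix the seed and the $u_i$. We first fix an index $t$ and a state $\mathsf s$, and run the algorithm from $(t,\mathsf s)$ for $M$ queries, with the $\mu_k$ drawn from their prior.

Draw in advance the first $M$ samples at each level. Let $\mathcal I_k$ consist of the level-$k$ samples and the cube containing $\mu_k$. The pairs $(\mu_k,\mathcal I_k)$ are independent across $k$. Define

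$$p_k=\sup_y\Pr\big(\|\mu_k-y\|<\lambda\mid\mathcal I_k\big).$$

*One hit.* Given the samples alone, $\mu_k$ has a product Gaussian density $\phi$. Each factor has maximum $\phi_*=\sqrt{d_k'(M+1)/(2\pi\sigma^2)}$. Summing over the possible cubes $Z$ gives

$$\mathbb E[p_k\mid\text{samples}]\le\big(\lambda\sqrt{2\pi e/d_k'}\big)^{d_k'}\sum_Z\sup_Z\phi.$$

The sum factors over coordinates. In one coordinate, the interval containing the mode and its two neighbors contribute at most $3\phi_*$. On any other interval, the supremum is at most the average of the density over the adjacent interval nearer the mode. These intervals therefore contribute at most $1/w_k$ in total. Since $\sqrt{2\pi e}<5$ and $3\sqrt e<5$,

$$\mathbb Ep_k\le\Big(\frac5{40\cdot2^b}+\frac{5\lambda\sqrt{M+1}}\sigma\Big)^{d_k'}\le2^{-(b+2)d_k'}\le2^{-(b+1)d_k}, \tag{7}$$

where the last step is Eq. (6).

*All hits.* Fix distinct indices $i_1,\dots,i_{K-1}\le M$. Consider the event that query $i_k$ is the first hit of $\mu_k$ for every $k$. Modify the run by replacing $E_k$ with zero in the answers to all queries before query $i_k$. On the event in question, this changes no answer.

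In the modified run, query $i_k$ is a function of $\mathcal I_1,\dots,\mathcal I_{K-1}$ and of those $\mu_j$ with $i_j<i_k$. Condition on the $\mathcal I_k$ and reveal the $\mu_k$ in increasing order of $i_k$. The event then has conditional probability at most $\prod_kp_k$. Take expectations, use Eq. (7), and sum over the indices. The run from $(t,\mathsf s)$ hits every $\mu_k$ with probability at most $M^{K-1}2^{-(b+1)D}$.

*The actual state.* Let $f_{t,\mathsf s}(\mu)$ be this hitting probability conditional on $\mu=(\mu_k)_k$. The samples drawn from iteration $t$ onward are fresh. For the actual run, the hitting probability is therefore

$$\mathbb E_\mu\sum_{\mathsf s}\Pr(\text{state at }t\text{ is }\mathsf s\mid\mu)\,f_{t,\mathsf s}(\mu)\le\sum_{\mathsf s}\mathbb E_\mu f_{t,\mathsf s}(\mu)\le2^{bD}M^{K-1}2^{-(b+1)D}.$$

A union bound over the at most $Q$ iterations completes the proof. □

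*Proof of Theorem 3.5.* In Instance II, an iteration gains at most $R$ units of progress, and gains none unless it draws a sample with $\xi=1$. The expected final progress is thus at most $RpQ$. By Markov's inequality and Lemma A.2,

$$\tfrac12\le RpQ/\ell+2\epsilon^4.$$

Hence $Q=\Omega(\epsilon^{-3}/R)$. This proves Eq. (2) when $b>\frac12\log_2(1/\epsilon)$.

Otherwise, also use Instance I. Since $D\ge\epsilon^{-2}$, the failure probability in Lemma A.3 tends to zero with $\epsilon$. By Lemma A.2, some run both reaches progress $\ell$ and satisfies the conclusion of Lemma A.3.

Split the iterations of this run into consecutive groups. Close a group at the end of the first iteration that takes its query count above $M$. There are at most $Q/M+1$ groups.

Any $K-1$ consecutive increases of progress require a hit of every $\mu_k$. Excluding its closing iteration, a group has at most $M$ queries and so gains at most $K-2$. The closing iteration gains at most $R$. Therefore

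$$\ell\le(Q/M+1)(R+K).$$

Since $\ell=\Theta(\epsilon^{-2})$ and $R\le1/\epsilon$, we obtain $Q=\Omega(M\ell/R)=\Omega(4^{-b}\epsilon^{-4}/R)$. Together the two bounds give Eq. (2). □

## B. Proof of Theorem 4.1

Placing a unit cube around each integer point and using the volume bound shows that

$$\text{a ball of radius }X\sqrt d\text{ contains at most }\big(\sqrt{2\pi e}\,(X+\tfrac12)\big)^d\text{ points of }\mathbb Z^d. \tag{8}$$

*Proof of Lemma 3.7.* We use the median-of-means estimator (see Hsu & Sabato, 2016). Form $\nu=\lceil8\ln(1/\gamma)\rceil$ independent averages, each over $\lceil36B/N\rceil$ samples from every worker. Each average has variance at most $s^2/(36B)$. It is therefore within $r=s/(3\sqrt B)$ of the target with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages are within $r$, except with probability $e^{-\nu/8}\le\gamma$.

Return the average that minimizes the radius of a ball around it containing more than half of the averages. On the good event this radius is at most $2r$, and the ball contains an average within $r$ of the target. The error is at most $3r$. □

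*Proof of Lemma 3.8.* Rescale $\Lambda_k$ to $\mathbb Z^d$, so that $\|\hat z-z\|\le2^a\sqrt d$. Join two integer points if their distance is at most $2\sqrt d$. By Eq. (8), all degrees are below $16^d$, so greedy coloring gives a proper coloring with $16^d$ colors. Let the tag consist of $z\bmod2^a$ and the color of $\lfloor z/2^a\rfloor$, with both operations taken coordinatewise.

Suppose two points within $2^a\sqrt d$ of $\hat z$ have the same tag. Their quotients are within $2\sqrt d$ of each other and have the same color, so they are equal. The points are then equal too. □

*Remark B.1.* Polynomial-time decoding costs $O(\log\log d)$ more bits per coordinate in each tag. Given $z\bmod2^i$, round each coordinate of $\hat z$ to the nearest integer with the correct residue. At most $t_i=\lfloor4^{a-i+1}d\rfloor$ coordinates are wrong. A BCH syndrome of at most $t_i\log_2(2d)$ bits then determines the next binary digit of every coordinate. Store the first $a+2+\lceil\frac12\log_2\log_2(2d)\rceil$ low-order digits outright, and continue with syndromes until $t_i=0$. The syndromes total at most $d$ bits.

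For a trajectory $z$, define $\Psi^{(K+1)}(z)=1$ and

$$\Psi^{(k)}(z)=\nabla F^{(k)}(z^{(k-1)})^T\Psi^{(k+1)}(z).$$

If all residuals $r^{(k)}(z)=z^{(k)}-F^{(k)}(z^{(k-1)})$ vanish, then $\Psi^{(1)}(z)=\nabla\Phi(z^{(0)})$. In Lemmas B.2–B.4, the constants depend only on $K,C,L$, and in particular not on $c_0$.

**Lemma B.2.** *(a) If $\|y^{(0)}-z^{(0)}\|\le2\theta$ and $\|r^{(i)}(y)-r^{(i)}(z)\|\le2\theta$ for $1\le i\le k$, then $\|y^{(k)}-z^{(k)}\|\le4C^k\theta$.*

*(b) $\|\Psi^{(k)}(z)\|\le C^K$. If $\max_i\|y^{(i)}-z^{(i)}\|\le\delta$, then $\|\Psi^{(k)}(y)-\Psi^{(k)}(z)\|=O(\delta)$.*

*In particular, $\Phi$ is $L_\Phi$-smooth with $L_\Phi=O(1)$.*

*Proof.* For (a), iterate $\|y^{(i)}-z^{(i)}\|\le C\|y^{(i-1)}-z^{(i-1)}\|+2\theta$ and use $C\ge2$.

For (b), write $A_y=\nabla F^{(k)}(y^{(k-1)})$, $A_z=\nabla F^{(k)}(z^{(k-1)})$ and $U^{(k)}=\Psi^{(k)}(y)-\Psi^{(k)}(z)$. Then

$$U^{(k)}=A_y^TU^{(k+1)}+(A_y-A_z)^T\Psi^{(k+1)}(z). \tag{9}$$

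Both bounds follow by downward induction from $\|A_y\|,\|A_z\|\le C$ and $\|A_y-A_z\|\le L\delta$. Smoothness follows by applying (a) and (b) to trajectories with zero residuals. □

Algorithm 1 calls $\mathrm{Mean}$ at most $(T+1)K(J+4)$ times. Let $\mathcal G$ be the event that every call meets the bound of Lemma 3.7, with $s^2$ the largest worker variance conditional on the past. All calls use fresh samples, so $\Pr(\mathcal G)\ge1-\epsilon^2$.

**Lemma B.3.** *On $\mathcal G$, suppose Eq. (3) is run with $B\ge1$ and $\max_i\|y^{(i)}-z^{(i)}\|\le\delta$. Then, for every $k$,*

$$\|v^{(k)}-\Psi^{(k)}(z)\|=O(1/\sqrt B),\qquad\|w^{(k)}-U^{(k)}\|=O(\delta/\sqrt B).$$

*Proof.* Both errors vanish at $k=K+1$. Assume the bounds at $k+1$. By Lemma B.2(b), $\|v^{(k+1)}\|=O(1)$ and $\|w^{(k+1)}\|=O(\delta)$.

The two vectors averaged in Eq. (3) have root-mean-square norms at most

$$C\|v^{(k+1)}\|=O(1)\qquad\text{and}\qquad C\|w^{(k+1)}\|+L\delta\|v^{(k+1)}\|=O(\delta).$$

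Their sampling errors therefore have the required sizes. By Eq. (9), their means, averaged over workers, differ from $\Psi^{(k)}(z)$ and $U^{(k)}$ by

$$A_z^T\big(v^{(k+1)}-\Psi^{(k+1)}(z)\big)\quad\text{and}\quad A_y^T\big(w^{(k+1)}-U^{(k+1)}\big)+(A_y-A_z)^T\big(v^{(k+1)}-\Psi^{(k+1)}(z)\big).$$

These are $O(1/\sqrt B)$ and $O(\delta/\sqrt B)$ by the induction hypothesis. □

**Lemma B.4.** *Put $e_i=g_i-\Psi^{(1)}(z_i)$. There is a constant $A_3$ such that, on $\mathcal G$, every decoding is correct and the following hold after every iteration, for all $k$ and $1\le i\le J$:*

$$\|r^{(k)}(z_J)\|\le2\rho,\quad\|r^{(k)}(z_{i-1})-r^{(k)}(z_i)\|\le2\rho,\quad\|e_J\|\le A_3\rho,\quad\|e_{i-1}-e_i\|\le A_3\rho. \tag{10}$$

*Proof.* At a restart, $\|r^{(k)}(y)\|\le\sigma/\sqrt{B_*}+\rho/2\le2\rho$, and Lemma B.3 gives $\|g-\Psi^{(1)}(y)\|=O(\rho)$. All references are then set to $(y,g)$, so Eq. (10) holds. This covers $t=0$ and the case in which no tags are stored.

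Now consider an iteration $t$ with $j<J$, and assume Eq. (10) after iteration $t-1$. The model $z_i^{(0)}$ is the iterate at the last multiple of $q_i$ before $t$. Each update moves the iterate by at most $3\eta/2$, and $q_{i-1}\mid q_i$. Hence

$$\|z_{i-1}^{(0)}-z_i^{(0)}\|\le2q_i\eta,\qquad\|y^{(0)}-z_{j+1}^{(0)}\|\le2q_{j+1}\eta.$$

We show by induction on $k$ that level $k$ is decoded correctly and that $\|r^{(k)}(y)-r^{(k)}(z_{j+1})\|\le2\rho$. Assume this for the levels below $k$.

*The newest reference.* Summing Eq. (10) gives $\|r^{(k)}(z_0)\|\le2(J+1)\rho$. Since $2^a\ge4(J+1)$,

$$\|\mathrm{Val}_{B_0}^{(k)}(z_0)-z_0^{(k)}\|\le2^{a-1}\rho+2(J+1)\rho\le2^a\rho.$$

Lemma 3.8 therefore recovers $z_0^{(k)}$.

*The older references.* Apply Lemma B.2(a) with $\theta=q_i\eta$. The differences averaged in $\mathrm{Inc}_{B_i}^{(k)}(z_i,z_{i-1})$ have root-mean-square norm at most $\kappa q_i\eta$, so the sampling error is at most $\rho$. Thus

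$$\big\|z_{i-1}^{(k)}+\mathrm{Inc}_{B_i}^{(k)}(z_i,z_{i-1})-z_i^{(k)}\big\|\le\rho+\|r^{(k)}(z_{i-1})-r^{(k)}(z_i)\|\le2^2\rho.$$

The stored tags recover $z_1^{(k)},\dots,z_{j+1}^{(k)}$ in turn.

*The new trajectory.* The induction hypothesis lets us apply Lemma B.2(a) to $y$ and $z_{j+1}$ up to level $k-1$, with $\theta=q_{j+1}\eta$. The sampling error is again at most $\rho$. Adding the rounding error gives $\|r^{(k)}(y)-r^{(k)}(z_{j+1})\|\le3\rho/2$. This completes the induction on $k$.

Lemma B.3 now applies with $\delta=\kappa q_{j+1}\eta$ and $B=B_{j+1}$, for which $\delta/\sqrt B=\rho$. It gives

$$\|g-\Psi^{(1)}(y)-e_{j+1}\|\le\|w^{(1)}-U^{(1)}\|+\rho/2=O(\rho),$$

with a constant that does not involve $A_3$.

After Step 4, references $0,\dots,j$ coincide, the pair $(j,j+1)$ satisfies the bounds just proved, and the older references are unchanged. Hence Eq. (10) holds again. □

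*Proof of Theorem 4.1.* *Correctness.* Work on $\mathcal G$. Summing Eq. (10) gives $\|e_0\|\le A_3\eta$ and $\|r^{(k)}(z_0)\|\le2\eta$. Apply Lemma B.2 to $z_0$ and the exact trajectory of $x_t$. This yields $\|g-\nabla\Phi(x_t)\|=O(\eta)$.

Choose $c_0$ so that this error is at most $\epsilon/12$ and $L_\Phi\eta\le\epsilon/18$. Then $\|g\|\le C^K+1$, and any point returned in Step 5 is $\epsilon$-stationary.

If Step 5 does not return, then $\|x_{t+1}-x_t\|\le3\eta/2$ and $\langle g,x_{t+1}-x_t\rangle\le-\eta\|g\|/2\le-\eta\epsilon/4$. By smoothness,

$$\Phi(x_{t+1})-\Phi(x_t)\le-\frac{\eta\epsilon}4+\frac{3\eta}2\cdot\frac\epsilon{12}+\frac98L_\Phi\eta^2\le-\frac{\eta\epsilon}{16}.$$

Having $T+1$ such decreases would contradict Assumption 3.3, so Step 5 returns. The number of rounds is $O(KT)=O(\epsilon^{-2})$.

*State.* When tags are stored, they occupy $(a+4+6J)D\le bD$ bits. The $O(J)$ explicitly stored vectors lie in $\Lambda_0$ and have norm $O(1/\epsilon)$. By Eq. (8), each takes $O(d_0\log(1/\epsilon))$ bits.

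*Queries.* We bound the sum of the parameters $B$ over all calls to $\mathrm{Mean}$.

If no tags are stored, this sum is $O(TB_*)=\tilde O(\epsilon^{-4})$. In that case $b=O(J)$, so the sum is $\tilde O(4^{-b}\epsilon^{-4})$.

Otherwise, Eq. (4) gives

$$B_0=\tilde O(4^{-b}\epsilon^{-2}),\qquad \frac{q_{j+1}^2}{q_j}\le2^{\beta+2}\le\frac8\epsilon,\qquad q_J\ge2^{\beta-1}\ge\frac1{2\epsilon}.$$

An iteration with index $j<J$ contributes $O(B_0+JB_{j+1})$, and there are at most $T/q_j$ such iterations. There are at most $T/q_J+1$ restarts. The sum is therefore

$$O\Big(TB_0+JT\sum_{j<J}\frac{B_{j+1}}{q_j}+\Big(\frac T{q_J}+1\Big)B_*\Big)=\tilde O\big(4^{-b}\epsilon^{-4}+\epsilon^{-3}\big).$$

By Lemma 3.7, a call with parameter $B$ costs each worker $\tilde O(B/N+1)$ queries. There are $\tilde O(\epsilon^{-2})$ calls, and $\epsilon^{-2}\le\epsilon^{-3}/N$. This proves Eq. (5). □
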